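# Critical Regularity for Estimating the Thresholding Risk in Models with an Unknown Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Estimation of the mean-square risk of universal wavelet thresholding is considered for a signal with Lipschitz exponent $\gamma$. The noise coefficients are independent and have a known variance. Their common density is unknown, but is symmetric, has a bounded derivative, and has exponential-power tails. It is shown that an estimate that is asymptotically normal at the square-root rate for all such signals and densities exists if and only if $\gamma>(\sqrt{17}-3)/8$ for hard thresholding, and if and only if $\gamma\geqslant(\sqrt7-2)/6$ for soft thresholding. The previously known sufficient condition is $\gamma>1/2$. For smoother densities the critical exponent decreases, but only to $(\sqrt{41}-5)/16$. A single explicit estimate attains these bounds, and below them its error has the minimax order.

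*Keywords:* thresholding, unknown noise distribution, risk estimate, asymptotic normality, minimax lower bound.

## 1. INTRODUCTION

The error of wavelet thresholding [1] depends on the unobserved signal and has to be estimated from the data. Under Gaussian noise this is done with Stein's formula [2, 3]. Limit theorems for the resulting estimate were obtained in [4] and, with an estimated variance, in [5]. Shestakov [6] proved that the same estimate, computed from $N$ observations, remains asymptotically normal on the scale $\sqrt N$ for a large class of non-Gaussian densities, provided that the Lipschitz exponent $\gamma$ of the signal exceeds $1/2$.

The estimate in [6] needs only the threshold and the noise variance, not the density. However, when $\gamma>1/2$ the risk is itself $o(\sqrt N)$, so an error of order $\sqrt N$ is informative mainly for rougher signals. We ask how rough the signal may be if the limit theorem is to hold for *some* estimate that does not know the density.

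To our knowledge, this question has not been considered. The bias of the Gaussian formula under other distributions was bounded in [7]. For certain known non-Gaussian distributions, unbiased estimates were derived in [8, 9] from the logarithmic derivative of the characteristic function. A smoothed estimate for hard thresholding in Gaussian noise was proposed in [10]. The methods of [11, 12] train denoisers when the level or distribution of the noise is unknown, but are not aimed at the optimal accuracy of risk estimation.

We find the critical exponent in the model of [6] for every integer order of smoothness of the density, including the boundary cases. Below the critical exponent we find the minimax order of the error, with its logarithmic factor. Our estimate is an empirical version of the Fourier multiplier of [8, 9], with the denominator truncated as in Neumann [13]. No sample of pure noise is required, and the characteristic function may have zeros. The lower bounds use two fuzzy hypotheses [14]. The idea of concealing a change of the noise behind a rough random signal is borrowed from variance estimation [15].

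## 2. DATA MODEL AND THRESHOLDING RISK

Let $N=2^J$. We identify a signal $f$ with its wavelet coefficients $f_{j,k}$ and observe
$$Y_{j,k}=\mu_{j,k}+W_{j,k},\qquad \mu_{j,k}=2^{J/2}f_{j,k},\qquad 0\leqslant j<J,\quad 0\leqslant k<2^j .$$
For some $\gamma>0$ it is assumed that
$$\|f\|_\gamma:=\sup_{j,k}2^{j(\gamma+1/2)}|f_{j,k}|\leqslant C_f. \tag{1}$$
For a sufficiently regular basis, finiteness of this norm follows from uniform Lipschitz regularity with exponent $\gamma$, and is equivalent to it when $\gamma<1$ [1].

The $W_{j,k}$ are independent copies of a variable $W$ with density $h$. Fix $\sigma,\theta,\beta>0$, $\alpha\in\mathbf R$ and an integer $s\geqslant1$, and put
$$w(x)=(1+|x|)^\alpha e^{-\theta|x|^\beta},\qquad \|h\|=\sup\frac{|h|}{w}+\max_{0\leqslant i\leqslant s}\sup|h^{(i)}| .$$
Let $\mathcal H_s(A)$ be the class of even, $s$ times differentiable densities with variance $\sigma^2$ and $\|h\|\leqslant A$. Every density admitted in [6] lies in such a class with $s=1$. We write $\varphi$ for the characteristic function of $W$ and $\vartheta^2$ for the variance of $W^2$. The letters $C,c$ denote positive constants independent of $J$, and $J$ is assumed large.

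The universal threshold is $T=(\theta^{-1}\ln N)^{1/\beta}$. Set $d=1$ for the hard rule $\rho(y)=y\mathbf 1(|y|>T)$, and $d=2$ for the soft rule $\rho(y)=\operatorname{sign}(y)(|y|-T)_+$. The function $g(y)=y-\rho(y)$ is bounded by $T$. The risk is $R=\sum_{j,k}r_h(\mu_{j,k})$, where
$$r_h(\mu)=\mathbf E(\rho(\mu+W)-\mu)^2=\sigma^2+\mathbf Eg^2(\mu+W)-2D_h(\mu),\qquad D_h(\mu)=\mathbf E\,Wg(\mu+W). \tag{2}$$

Define $c_0$ by $(1-c_0)^\beta=4/5$, and let $\tau(x)=\int_x^\infty th(t)\,dt$. On the set $|x|\geqslant(1-c_0)T-2$, the functions $h$ and $\tau$, and their integrals against any fixed power of $|x|$, are at most $N^{-4/5+o(1)}$. We call this the *tail bound*. It gives the last two of the relations
$$r_h(\mu)\leqslant CT^2\ \ (\mu\in\mathbf R),\qquad r_h(\mu)=\mu^2+O(N^{-3/4}),\quad D_h(\mu)=\sigma^2+O(N^{-3/4})\ \ (|\mu|\leqslant1). \tag{3}$$

Convolution with the measure $dg$ is the operator
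$$\mathcal Tu(x)=\int_{x-T}^{x+T}u(t)\,dt-(2-d)T\big(u(x+T)+u(x-T)\big). \tag{4}$$
Its Fourier multiplier is $\Lambda(\xi)=2\xi^{-1}\sin T\xi-2(2-d)T\cos T\xi$, so $|\Lambda|\leqslant4T$. Integration by parts gives $D_h=\mathcal T\tau$, and the Fourier transform of $\tau$ is $-\varphi'(\xi)/\xi$.

By (1), at most $Cn_J$ coefficients satisfy $|\mu_{j,k}|\geqslant c_0T$, where
$$n_J=(N/T^2)^{1/(2\gamma+1)}.$$

The estimate of [6] replaces $D_h(\mu_{j,k})$ by $\sigma^2\mathbf 1(|Y_{j,k}|\leqslant T)$. For the soft rule, its bias at $\mu=T+y$ tends to $2\int_y^\infty(\tau-\sigma^2h)$, which vanishes for all $y$ only if $h$ is Gaussian. For every other $h$ the total bias can therefore have order $n_J$, which is much larger than $\sqrt N$ when $\gamma<1/2$. A different estimate is needed.

## 3. RISK ESTIMATE FOR AN UNKNOWN NOISE DENSITY

From the finest scale we compute
$$\hat G(\xi)=\frac2N\sum_k\cos(\xi Y_{J-1,k}),\qquad \hat H(\xi)=-\frac{\hat G'(\xi)}{\xi},\qquad \hat v=\frac2N\sum_kY_{J-1,k}^2-\sigma^2 .$$
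Fix an even function $K\in C^\infty$ with $0\leqslant K\leqslant1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $\kappa$ be its inverse Fourier transform, $\kappa_b(x)=\kappa(x/b)/b$, and $M=\|\kappa''\|_1\geqslant1$. Put
$$\delta=N^{-1/2},\qquad b=2\sqrt{M(\hat v_++J\delta)},\qquad I(\xi)=\mathbf 1(|\hat G(\xi)|>\delta),\qquad J_0=J-\lceil\sqrt J\rceil,$$
$$\hat D(y)=\frac1{2\pi}\int K(b\xi)\Lambda(\xi)\left(\frac{\hat H(\xi)}{\hat G(\xi)}I(\xi)-\hat v\right)\cos(\xi y)\,d\xi .$$
Subtracting $\hat v$ removes the leading effect of the signal that remains at the finest scale. The risk estimate is
$$\tilde R=\sum_{j\leqslant J_0}\sum_k\big(g^2(Y_{j,k})+\sigma^2-2\hat D(Y_{j,k})\big)+\sum_{j>J_0}\sum_k\big(g^2(Y_{j,k})-\sigma^2\big). \tag{5}$$
Like the estimate in [6], it uses only the data, $T$ and $\sigma^2$. In particular, it does not depend on $\gamma$, $C_f$, $s$ or $A$. Let $m=s+d$ and
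$$\Delta_J=n_J\,T^{2-d}\big(TN^{-m\gamma}+N^{-4\gamma}\big). \tag{6}$$

**Theorem 1.** *Let $\gamma>0$. For hard and soft thresholding there is a constant $C$ such that, for every $\eta>0$,*
$$\mathbf P\Big(\Big|\tilde R-R-\sum_{j,k}(W_{j,k}^2-\sigma^2)\Big|>C\Delta_J+\eta\sqrt N\Big)\to0\quad\text{as } J\to\infty,$$
*uniformly over $h\in\mathcal H_s(A)$ and signals satisfying (1).*

**Proof.** Let $U$ be a uniformly chosen coefficient $\mu_{J-1,k}$ multiplied by a random sign, independent of the noise. Then $|U|\leqslant\varepsilon:=2^{\gamma+1/2}C_fN^{-\gamma}$. Denote its characteristic function by $a$ and its variance by $v$. We have
$$\mathbf E\hat G=G:=\varphi a,\qquad \mathbf E\hat H=H:=-G'/\xi,\qquad \mathbf E\hat v=v.$$
By Chebyshev's inequality, the event $\Omega=\{|\hat v-v|\leqslant J\delta\}$ has probability $1-O(J^{-2})$. On this event
$$4M\max(v,\delta)\leqslant b^2\leqslant C(\varepsilon^2+J\delta),\qquad |\hat v|\leqslant b^2. \tag{7}$$
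Hence on the support of $K(b\xi)$ we have $|\xi|\leqslant N^{1/4}$ and $a(\xi)\geqslant1-v\xi^2/2\geqslant1/2$. On $\Omega$ define
$$D^{(b)}(\mu)=\frac1{2\pi}\int K(b\xi)\Lambda(\xi)\Big(\frac{H(\xi)}{a(\xi)}-v\varphi(\xi)\Big)\cos(\xi\mu)\,d\xi .$$
For $j>J_0$ the coefficients $\mu_{j,k}$ tend to zero uniformly. Thus (2), (3) and (5) give
$$\tilde R-R=S_1-2S_2-2S_3+O(N^{1/4}),$$
where
$$S_1=\sum_{j,k}\big(g^2(Y_{j,k})-\mathbf Eg^2(Y_{j,k})\big),$$
$$S_2=\sum_{j\leqslant J_0}\sum_k\big(D^{(b)}-D_h\big)(\mu_{j,k}),\qquad S_3=\sum_{j\leqslant J_0}\sum_k\big(\hat D(Y_{j,k})-D^{(b)}(\mu_{j,k})\big).$$
Put $n=2^{J_0+1}\leqslant 2N2^{-\sqrt J}$.

*The sum $S_1$.* The quantity $\mathbf E(g^2(Y_{j,k})-W_{j,k}^2)^2$ is always $O(T^4)$. For $j>J_0$ it is $O(\mu_{j,k}^2+N^{-3/4})$ by the tail bound. So the centered variable $S_1-\sum(W_{j,k}^2-\sigma^2)$ has variance $O(nT^4)+o(N)=o(N)$.

*The sum $S_2$.* The bounds in this step are deterministic and hold for every $b$ satisfying (7). Let $V=g*h$, so that $V'=\mathcal Th$, and put
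$$B(x)=\mathbf E\big[UV(x+U)-vV'(x+U)\big].$$
Since $\mathbf EUV(x+U)=\mathbf E\,U\int_0^UV'(x+t)\,dt$, the Fourier transform of $B$ is $\Lambda\varphi\,(-a'/\xi-va)$. Also,
$$\frac Ha-v\varphi=-\frac{\varphi'}{\xi}+\frac{\varphi}{a}\Big(-\frac{a'}\xi-va\Big).$$
Therefore
$$D^{(b)}=\kappa_b*D_h+L_b*B, \tag{8}$$
where $L_b$ has Fourier transform $K(b\xi)/a(\xi)$.

The function $\chi=\kappa_{b/2}-\mathbf E\kappa_{b/2}(\cdot-U)$ satisfies $\|\chi\|_1\leqslant2Mv/b^2\leqslant1/2$, and its transform equals $1-a$ on the support of $K(b\xi)$. Hence $L_b=\sum_{i\geqslant0}\kappa_b*\chi^{*i}$ and $\|L_b\|_1\leqslant2\|\kappa\|_1$. The $p$th derivative of $K(b\xi)/a(\xi)$ is $O((b+\varepsilon)^p)$, and $b+\varepsilon$ is bounded by a negative power of $N$. Integrating by parts $p$ times in the inversion formula, with $p$ large, and treating $\kappa_b$ in the same way, we get
$$\int_{|x|>1}\big(|L_b|+|\kappa_b|\big)\,dx=O(N^{-1}). \tag{9}$$

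The expression defining $B$ vanishes if $V$ is a polynomial of degree at most two. Let $l=\min(m,3)$. By (4), $\sup|V^{(l)}|\leqslant CT^{2-d}$, so Taylor's formula gives $|B|\leqslant CT^{2-d}\varepsilon^{l+1}$. Replacing $V(y)$ by $V(y)-y$, we also have
$$|B(x)|\leqslant2v\sup_{|y-x|\leqslant\varepsilon}|V'(y)-1|,$$
which is $O(N^{-3/4})$ for $|x|\leqslant c_0T+1$ by the tail bound.

For the first term of (8), let $\Psi(x)=\int_{-\infty}^x\tau$. Then
$$D_h(\mu)=\Psi(\mu+T)-\Psi(\mu-T)-(2-d)T\big(\tau(\mu+T)+\tau(\mu-T)\big),$$
and $\Psi^{(s+2)}=\tau^{(s+1)}=-(xh)^{(s)}=O(1+|x|)$. The kernel $\kappa$ has integral one, and all its higher moments vanish. It follows that
$$|\kappa_b*\Psi-\Psi|(x)\leqslant C(1+|x|)b^{s+2},\qquad |\kappa_b*\tau-\tau|(x)\leqslant C(1+|x|)b^{s+1}.$$
We use these bounds for $|x|\leqslant(1-c_0)T$. For all other $x$, both differences are at most $N^{-4/5+o(1)}$ by (9) and the tail bound. Combining these estimates in (8) gives
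$$|D^{(b)}(\mu)-D_h(\mu)|\leqslant CT^{2-d}\big(Tb^m+\varepsilon^{l+1}\big)\mathbf 1(|\mu|\geqslant c_0T)+CN^{-3/4}.$$
Since $m\geqslant2$, we have $b^m\leqslant C(\varepsilon^m+J\delta)$. Moreover, $\varepsilon^{l+1}\leqslant\varepsilon^m+\varepsilon^4$. Thus on $\Omega$
$$|S_2|\leqslant C\big(\Delta_J+n_JT^2J\delta+N^{1/4}\big)=C\Delta_J+o(\sqrt N).$$

*The sum $S_3$.* We first show that small values of $G$ cost only logarithmic factors:
$$\int_{|\xi|\leqslant N}\frac{|H|}{|G|+\delta}\,d\xi\leqslant CJ^2(J+T). \tag{10}$$
Let $X=U+W$ and $G_0(\xi)=\mathbf E\cos(\xi X)\mathbf 1(|X|\leqslant T)$. By the tail bound, $|G-G_0|$ and $|G'-G_0'|$ are at most $\delta/2$. Also $|G_0^{(i)}|\leqslant T^i$.

On any unit interval, the Taylor polynomial $P$ of $G_0$ of degree $p=\lceil e^2T\rceil+J$ approximates $G_0$ and its derivative within $T^{p+1}/p!\leqslant Te^{-p}\leqslant\delta/2$. So $|G-P|\leqslant\delta$, $|G'-P'|\leqslant\delta$ and $|P|\leqslant2$ there. Since $P$ has at most $p$ intervals of monotonicity, the integrals over this unit interval satisfy
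$$\int\frac{|G'|}{|G|+\delta}\leqslant1+2\int\frac{|P'|}{|P|+\delta}\leqslant1+4p\ln(1+2/\delta).$$
In a fixed neighborhood of zero, $G\geqslant1/2$ and $|H|\leqslant\mathbf EX^2$. Outside it, summing over unit intervals with the weight $1/|\xi|$ gives (10).

Now put
$$\hat F(\xi)=\sum_{j\leqslant J_0}\sum_k\cos(\xi Y_{j,k}),\qquad \psi(\xi)=\sum_{j\leqslant J_0}\sum_k\cos(\xi\mu_{j,k}),\qquad F=\mathbf E\hat F=\varphi\psi.$$
Then $S_3=(2\pi)^{-1}\int K(b\xi)\Lambda\,(E_1-E_2)\,d\xi$, where $E_1=\hat F\hat HI/\hat G-\psi H/a$ and $E_2=\hat v\hat F-vF$. On $\Omega$ and for $|\xi|\leqslant2/b$, we have $F=\psi G/a$ and $|\psi/a|\leqslant2n$. Therefore
$$|E_1|\leqslant|\hat F-F|\frac{|\hat H|I}{|\hat G|}+2n|\hat H-H|\frac{|G|I}{|\hat G|}+2n|H|\Big|1-\frac{GI}{\hat G}\Big|,\qquad |E_2|\leqslant\frac{C|\hat F-F|}{1+|\xi|}+J\delta n|\varphi|. \tag{11}$$
The right-hand sides do not involve $b$.

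Let $Z=|\hat G-G|/\delta$, so that $\mathbf EZ^2\leqslant2$. We have $|G|+\delta\leqslant(1+Z)(|\hat G|+\delta)$. Considering the cases $I=0$ and $I=1$, we obtain
$$\frac I{|\hat G|}\leqslant\frac{2(1+Z)}{|G|+\delta},\qquad \Big|1-\frac{GI}{\hat G}\Big|\leqslant\frac{2\delta(1+Z)^2}{|G|+\delta}.$$
The variable $\hat F$ is independent of the finest scale and has variance at most $n$. From $|y\sin(\xi y)/\xi|\leqslant\min(y^2,|y/\xi|)$ we get $\mathbf E(\hat H-H)^2\leqslant C\delta^2(1+|\xi|)^{-2}$. Integration by parts on $[-T,T]$ and the tail bound give $|\varphi(\xi)|\leqslant CT/(1+|\xi|)$ for $|\xi|\leqslant N^{1/4}$.

By the Cauchy–Schwarz inequality and $n\delta\leqslant\sqrt n$, the expectations of the right-hand sides of (11) are at most
$$C\sqrt n\left(\frac{|H|}{|G|+\delta}+\frac{JT}{1+|\xi|}\right),\qquad|\xi|\leqslant N^{1/4}.$$
Together with (10), this yields $\mathbf E|S_3|\mathbf 1_\Omega\leqslant J^C\sqrt n=o(\sqrt N)$. The bounds for $S_1$, $S_2$ and $S_3$ prove the assertion. ∎

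## 4. LOWER BOUND FOR ARBITRARY ESTIMATES

We now show that the term $\Delta_J$ cannot be reduced when it dominates $\sqrt N$. An estimate $R_J^*$ here is any measurable function of the data. It may depend on all parameters of the signal and noise classes.

**Theorem 2.** *There is $A_0=A_0(s,\sigma,\alpha,\theta,\beta)$ such that the following holds for hard and soft thresholding whenever $A\geqslant A_0$, $C_f>0$ and $\Delta_J/\sqrt N\to\infty$.*

*(a) For some $c>0$,*
$$\liminf_{J\to\infty}\ \inf_{R_J^*}\ \sup_{\|f\|_\gamma\leqslant C_f,\ h\in\mathcal H_s(A)}\mathbf P\big(|R_J^*-R|>c\Delta_J\big)\geqslant\frac12 .$$

*(b) For any estimates $R_J^*$ and any positive $t_J=o(\Delta_J)$, there exist a signal satisfying (1) and a density $h\in\mathcal H_s(A)$ with $h\asymp w$, both independent of $J$, such that $\mathbf P(|R_J^*-R|>t_J)>1/3$ for infinitely many $J$.*

**Proof.** Fix a positive even $C^\infty$ density $h_*$ with variance $\sigma^2$ that is proportional to $w$ outside a compact set. Put $\eta_0=\frac12\inf h_*/w$ and $A_0=\|h_*\|+\eta_0$. Let $\mathcal D$ be the space of even, compactly supported $C^\infty$ functions whose moments of orders 0 and 2 vanish.

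Let $\mathcal X_0$ consist of the pairs $(f,h)$ such that $f$ has finitely many nonzero coefficients, $\|f\|_\gamma<C_f$, $h-h_*\in\mathcal D$ and $\|h-h_*\|<\eta_0$. Its closure $\mathcal X$ in the norm $\|f\|_\gamma+\|h\|$ is a complete metric space. Every density occurring in $\mathcal X$ belongs to $\mathcal H_s(A_0)$ and satisfies $h\geqslant\eta_0w$.

Fix $(f^0,h_0)\in\mathcal X_0$ and a positive $\eta$ smaller than both $C_f-\|f^0\|_\gamma$ and $\eta_0-\|h_0-h_*\|$. Constants may now depend on these choices. For $i=1,2$ we construct densities $h_i$, distributions $Q_i$ on $[-\eta N^{-\gamma},\eta N^{-\gamma}]$ with equal second moments, and distributions $\nu_i$ on $[-2T,2T]$, such that
$$h_i-h_0\in\mathcal D,\qquad\|h_i-h_0\|\leqslant\eta, \tag{12}$$
$$\|h_1*Q_1-h_2*Q_2\|_1+\|h_1*\nu_1-h_2*\nu_2\|_1=O(N^{-2}), \tag{13}$$
$$|\Gamma|\geqslant c\Delta_J/n_J,\qquad\text{where }\ \Gamma=\int D_{h_1}d\nu_1-\int D_{h_2}d\nu_2 . \tag{14}$$
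Note that $\int D_h\,d\nu=\int g\cdot\big((xh)*\nu\big)$. The hypothesis of the theorem implies $\gamma<1/4$, so errors $O(T^2N^{-2})$ in $\Gamma$ are negligible.

*The case $m\leqslant4$.* Here the noise and the signal exchange two oscillating terms. Let $u$ be the convolution of an even $C^\infty$ density supported in $[-1,1]$ with three uniform densities on $[-1,1]$. Fix an integer $p\geqslant2/\gamma$, and let $\omega$ be the least multiple of $\pi$ exceeding $2pN^\gamma/\eta$. Let $L=c_1T$, where $0<c_1<1/2$ and $c_1^\beta<\gamma$. Let $S$ be the distribution with mass $1/2$ at each of $\pm L$. Put
$$z_1(x)=u(x)\cos\omega x,\qquad z_2=z_1*S,\qquad h_i=h_0+\lambda z_i,\qquad\lambda=c_2\omega^{-s}.$$
The Fourier transform of $u$ vanishes to third order at $\pm\omega$, so $z_i\in\mathcal D$. The derivatives of $\lambda z_i$ up to order $s$ are $O(c_2)$, and $\sup|\lambda z_i|/w\leqslant N^{-s\gamma+c_1^\beta+o(1)}\to0$. Hence (12) holds for a small constant $c_2>0$.

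Let $Q_1=Q_2$ be the distribution of a sum of $p$ independent symmetric variables with values $\pm t$, where $t=\pi/(2\omega)$. Averaging over one such shift turns $u(x)\cos(\omega x+\zeta)$ into
$$\tfrac12\big(u(x+t)-u(x-t)\big)\cos(\omega x+\zeta+\pi/2).$$
Therefore $\|z_i*Q_i\|_1\leqslant t^p\|u^{(p)}\|_1=O(N^{-2})$, which bounds the first term of (13).

Put $u_0=(u+u*S)/2$ and $x_0=T-L-1/\omega$. The function $u_0+z_{3-i}/2$ is a probability density. Let $\nu_i$ be its translate by $x_0$. For $\phi\in\{h_0,\,xh_0,\,u_0\}$, integration by parts $p$ times gives
$$\|\phi*z_i\|_1=O(\omega^{-p}),\qquad\|\phi*(xz_i)\|_1=O(T\omega^{-p}).$$
Up to the translation and an $L^1$ error $O(N^{-2})$, both convolutions $h_i*\nu_i$ thus equal $h_0*u_0+\lambda z_1*z_2/2$. This proves (13).

Similarly, up to the translation and an $L^1$ error $O(TN^{-2})$, the difference $(xh_1)*\nu_1-(xh_2)*\nu_2$ equals
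$$\frac\lambda2\big((xz_1)*z_2-(xz_2)*z_1\big)=-\frac{\lambda L}4\big(z(\cdot-L)-z(\cdot+L)\big),\qquad z=z_1*z_1 .$$
Here we used $xz_2=(xz_1)*S+z_1*(xS)$. The function $z$ is supported in $[-8,8]$ and has integral zero. On this interval,
$$g(x+x_0+L)-g(x+x_0-L)=2L-\big(x-\omega^{-1}+(2-d)T\big)\mathbf 1(x>\omega^{-1}).$$
Consequently,
$$\Gamma=\frac{\lambda L}4\int_{1/\omega}^\infty\big(x-\omega^{-1}+(2-d)T\big)z(x)\,dx+O(T^2N^{-2}).$$
The product formula for cosines gives $z(x)=\frac12(u*u)(x)\cos\omega x+O(\omega^{-p})$. With $c_3=\frac12\int u^2$, integration by parts yields
$$\int_{1/\omega}^\infty z\,dx=-\frac{c_3\sin1}{\omega}+O(\omega^{-2}),\qquad\int_{1/\omega}^\infty(x-\omega^{-1})z\,dx=-\frac{c_3\cos1}{\omega^2}+O(\omega^{-3}).$$
Thus $|\Gamma|\asymp T^{3-d}N^{-m\gamma}$, which proves (14) for $m\leqslant4$.

*The case $m>4$.* Here the noise and the signal exchange two small independent summands. Put $\lambda=\eta N^{-\gamma}/2$. Let $U_1=\pm\lambda$ with equal probabilities. Independently, let $U_2$ equal 0 with probability $1/2$ and each of $\pm\sqrt2\lambda$ with probability $1/4$. Let $Q_i$ be the distribution of $U_i$. Both variances equal $\lambda^2$.

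With $L=3^{1/\beta}T$ and $u$ as above, define
$$h^\circ(x)=h_0(x)K(x/L),\qquad\bar h=h^\circ-\frac{\lambda^2}2\Big(\int h^\circ\Big)u'',\qquad h_i=\bar h*Q_{3-i}+(h_0-h^\circ).$$
The term with $u''$ cancels the added variance, so $h_i-h_0\in\mathcal D$. Each derivative of $h^\circ$ is bounded uniformly in $J$, and $|(h^\circ)'|\leqslant CT^\beta w$. Moreover, $w(x+y)\leqslant Cw(x)$ for $|x|\leqslant2L+1$ and $|y|\leqslant2\lambda$. Hence $\|h_i-h_0\|=O(\lambda T^\beta)\to0$, and (12) holds.

Choose $y_0$ with $h_0'(y_0)h_0''(y_0)\neq0$. This is possible because $(h_0')^2$ is not constant. Let $x_0=T+y_0$, and let $\nu_i$ be the distribution of $x_0+U_i$. The terms containing $\bar h$ cancel in (13), while $\int(1+|x|)(h_0-h^\circ)\leqslant N^{-3+o(1)}$. This proves (13). With $V=g*\bar h$, it also gives
$$\Gamma=\mathbf E(U_2-U_1)V(x_0+U_1+U_2)+O(N^{-2}).$$
The moment $\mathbf E(U_2-U_1)(U_1+U_2)^l$ is zero for $l=0,1,2$. For $l=3$ it equals $\mathbf EU_2^4-\mathbf EU_1^4=\lambda^4$. From $V'=\mathcal T\bar h$ we get
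$$V'''(x_0)=-h_0'(y_0)-(2-d)Th_0''(y_0)+o(T^{2-d}),\qquad\sup|V^{(4)}|=O(T^{2-d}).$$
By Taylor's formula, $|\Gamma|\asymp T^{2-d}N^{-4\gamma}$, which proves (14) for $m>4$.

*Comparison of two hypotheses.* Let $j_*$ be the largest $j$ with $\eta2^{J/2-j(\gamma+1/2)}\geqslant2T$. Then $2^{j_*}\asymp n_J$, and $f^0$ has no nonzero coefficients at this scale. Under hypothesis $i$, let the noise density be $h_i$. Let the differences $\mu_{j,k}-2^{J/2}f^0_{j,k}$, $j<J$, be independent of each other and of the noise, with distribution $\nu_i$ for $j=j_*$ and $Q_i$ otherwise. Every realization satisfies $\|f-f^0\|_\gamma\leqslant\eta$, so $(f,h_i)\in\mathcal X_0$.

By (13), the total variation distance between the two distributions of the data is $O(N^{-1})$. Under either hypothesis $R$ is a sum of independent variables. By (3), its variance is
$$O\big(n_JT^4+N^{1-4\gamma}+1\big)=o(N).$$
By (2), (13) and (14), scale $j_*$ contributes at least $c\Delta_J$ in absolute value to the difference of the two means of $R$. The other scales contribute $O(N^{1/4}+T^2)$, by (3), the equality of the second moments of $Q_1$ and $Q_2$, and the finiteness of the support of $f^0$.

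Thus $R$ lies within $o_P(\Delta_J)$ of one of two numbers that are at least $3c_4\Delta_J$ apart, for some $c_4>0$. Consider the test that selects the number closer to $R_J^*$. Its two error probabilities sum to at least $1-O(N^{-1})$. Hence, for some realization $(f,h_i)$,
$$\mathbf P\big(|R_J^*-R|>c_4\Delta_J\big)\geqslant\tfrac12-o(1), \tag{15}$$
where $o(1)$ does not depend on the estimate. This proves (a).

For (b), let $O_J\subset\mathcal X$ be the set of pairs at which $\mathbf P(|R_J^*-R|>t_J)>1/3$. For fixed $J$, the risk is continuous on $\mathcal X$, and the distribution of the data is continuous in total variation. So $O_J$ is open. In (15), the pair $(f^0,h_0)\in\mathcal X_0$ was arbitrary and $\eta$ could be arbitrarily small. Therefore $\bigcup_{J\geqslant J_1}O_J$ is dense for every $J_1$. By Baire's theorem these unions have a common point, which is the required pair. ∎

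## 5. CRITICAL EXPONENTS

Put
$$\gamma_2=\frac{\sqrt{17}-3}8\approx0.140,\qquad\gamma_3=\frac{\sqrt7-2}6\approx0.108,\qquad\gamma_4=\frac{\sqrt{41}-5}{16}\approx0.088,$$
and consider the following conditions. The column $s=1$ corresponds to the noise assumptions of [6].

| Thresholding | $s=1$ | $s=2$ | $s=3$ | $s\geqslant4$ |
|---|---|---|---|---|
| Hard | $\gamma>\gamma_2$ | $\gamma>\gamma_3$ | $\gamma>\gamma_4$ | $\gamma\geqslant\gamma_4$ |
| Soft | $\gamma\geqslant\gamma_3$ | $\gamma\geqslant\gamma_4$ | $\gamma\geqslant\gamma_4$ | $\gamma\geqslant\gamma_4$ |

**Theorem 3.** *If the condition in the table holds, then for every signal satisfying (1), every $h\in\mathcal H_s(A)$ and every $x$,*
$$\mathbf P\left(\frac{\tilde R-R}{\vartheta\sqrt N}<x\right)\to\Phi(x)\quad\text{as }J\to\infty, \tag{16}$$
*where $\Phi$ is the standard normal distribution function.*

*Suppose that the condition fails, $\gamma>0$, $C_f>0$ and $A\geqslant A_0$. Then for any estimates $R_J^*$ there are a fixed signal satisfying (1) and a fixed density $h\in\mathcal H_s(A)$ with $h\asymp w$ for which $(R_J^*-R)/\sqrt N$ is not bounded in probability. In this case the minimax order of the error in probability is $\Delta_J$, and estimate (5) attains it.*

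**Proof.** Let $q=\min(m,4)$. By (6),
$$\frac{\Delta_J}{\sqrt N}\asymp N^{\frac1{2\gamma+1}-q\gamma-\frac12}\;T^{\,l-\frac2{2\gamma+1}},$$
where $l=3-d$ for $m\leqslant4$ and $l=2-d$ otherwise. The exponent of $N$ decreases in $\gamma$. It vanishes when $(2\gamma+1)(2q\gamma+1)=2$, that is, at $\gamma=\gamma_q$.

At this point $1<2/(2\gamma+1)<2$. So the exponent of $T$ is positive if $l=2$, which means hard thresholding with $s\leqslant3$, and is negative otherwise. Hence $\Delta_J/\sqrt N$ tends to zero under the condition in the table, and to infinity when that condition fails.

In the first case, (16) follows from Theorem 1 and the central limit theorem for $\sum(W_{j,k}^2-\sigma^2)$. In the second case, apply Theorem 2(b) with $t_J=(\Delta_J\sqrt N)^{1/2}$. The minimax assertion follows from Theorems 1 and 2(a). ∎

The average of $(Y_{J-1,k}^2-\sigma^2)^2$ over $k$ converges in probability to $\vartheta^2$ and may replace it in (16). Under the conditions in the table, this gives asymptotic confidence intervals for the risk that require only the threshold and the noise variance.
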